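# Gaussian Risk Bounds for Every Statistic of a Latent Time Series from a Logarithmic Cross-Section

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what can be learned about an unrestricted latent time series in a panel regression with $n$ units, $T$ periods and a nonparametric covariate effect. The observations are independent given the series. The errors have unknown laws, bounded conditional variances, and variances at most a known $\sigma^2$. The covariate densities are bounded above and below on a $d$-dimensional cube, and the covariate effect has smoothness above $d/2$.

Take any procedure designed for a series observed in Gaussian noise of variance $(1+\delta)\sigma^2/n$. If $n\ge C(\delta)\log T$, we convert it into a panel procedure whose mean squared error, conditional on a first-stage sample, is larger by at most a factor that is bounded in probability. The factor tends to one if the covariate effect is known. The target need not be smooth, and the order $\log T$ cannot be reduced.

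We deduce necessary and sufficient conditions on $n$ for recovering classes of analytic and Hölder time series statistics. We also show that a real-valued estimate can replace the latent series in all regular analytic statistics only if $n/\sqrt T\to\infty$. With sub-Gaussian errors, an explicit complex-valued estimate can do so as soon as $n/\log T\to\infty$.

*Keywords and Phrases:* Functional Estimation; Latent Time Series; Minimax Risk; Panel Data; Unit Roots

## 1 Introduction

A common way to model a panel is to extract a time effect and then analyse it as a time series. Linton, Nielsen and Nielsen (2009) studied this practice when the covariates enter nonparametrically and the time effect may be nonstationary. Using a criterion of Hansen, Nielsen and Nielsen (2004), they showed that the first step can be ignored, under bandwidth conditions that require $n/T^2\to\infty$. Park, Mammen, Härdle and Borak (2009) obtained related results for semiparametric factor models. In factor-augmented regression the usual condition is $n/\sqrt T\to\infty$, see Bai and Ng (2006), and a bias appears at the boundary, see Gonçalves and Perron (2014).

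Bias correction goes further for smooth targets. In likelihood models, Bonhomme, Jochmans and Weidner (2026) reach $T=o(n^q)$, in our notation, for any fixed $q$. Zhou, Li and Zhang (2021), Koltchinskii and Li (2026) and Chang and Kuchibhotla (2026) estimate smooth functionals of a mean by Taylor expansion, without a parametric error law. Their efficiency results for general functionals need an effective dimension of smaller order than $n$, and here that dimension is $T$. This leaves open which features of the latent series a panel reveals, and how accurately.

We answer this question by comparison with a series observed in Gaussian white noise. Under the sampling assumptions of section 4, which require only two error moments, every procedure for the Gaussian problem has a panel counterpart of the same order of risk once $n$ exceeds a multiple of $\log T$. The target may be a parameter, a forecast, a break date or the truth of a hypothesis. The Gaussian variance can be taken arbitrarily close to $\sigma^2/n$, so consistency thresholds carry over together with their constants. For a single mean, Catoni (2012) and Lee and Valiant (2022) showed that the Gaussian constant is attainable with two moments. Our result covers every functional of exponentially many means.

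Several ingredients are borrowed. We use the expansion in U-statistics around a pilot estimate found in Zhou, Li and Zhang (2021) and Chang and Kuchibhotla (2026). We apply it, one period at a time, to the Gaussian density rather than to the target. Lou, Bresler and Pananjady (2024) use signed kernels to pass between specified noise laws. Our analysis rests on the transform of Bargmann (1961) and on an inequality for composition operators in Carswell, MacCluer and Schuster (2003). The new step is a one-period operator bound whose constant is so close to one that it survives multiplication over $T$ periods.

Sections 2 and 3 set out the model and the estimators. Section 4 contains the comparison theorem and its converse. Section 5 determines when the series may be treated as observed, section 6 gives examples, and section 7 concludes. The appendix contains the proofs.

## 2 Model

We observe
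$$Y_{it}=\theta_t+g(X_{it})+u_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T,\tag{1}$$
where $X_{it}\in[0,1]^d$ has density $f_t$. The covariate and error laws may change with $t$. Put $N=nT$. An unbalanced panel is covered by keeping $\min_t n_t$ observations in each period.

The series $\theta=(\theta_1,\dots,\theta_T)$ is independent of the covariates and errors and is otherwise unrestricted. We condition on it throughout. We fix its level by $\int g(x)\,dx=0$. This choice does not affect statistics that are invariant to a common shift.

Our benchmark is the Gaussian model in which one observes
$$y=\theta+\sqrt\tau\,\varepsilon,\qquad \varepsilon\sim N(0,I_T),\tag{2}$$
with $\tau$ known. If $g$ is known and the errors in (1) are $N(0,\sigma^2)$ and independent of the covariates, then the period means of $Y_{it}-g(X_{it})$ are sufficient. They follow (2) with $\tau=\sigma^2/n$. So no panel procedure can improve on that benchmark uniformly over error laws of variance $\sigma^2$. The question is whether the benchmark can be reached.

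## 3 Estimation

Let $\sigma^2$ be a bound on the error variances and $\beta$ the smoothness of $g$. Fix $\delta\in(0,1]$ and put
$$\tau=\frac{(1+\delta)\sigma^2}{n},\qquad \gamma=\frac{\delta}{12},\qquad m=\Big\lfloor\frac{\delta n}{32}\Big\rfloor,\qquad n'=n-3m .$$

*The covariate effect.* Divide $[0,1]^d$ into $M^d$ equal cubes, where $M=\lceil N^{1/(2\beta)}\rceil$. Let $\mathcal V$ consist of the functions that integrate to zero and are polynomials of degree less than $\beta$ on each cube. Let $\hat g$ minimize
$$\sum_{t=1}^T\sum_{j=1}^m\big\{Y_{2j,t}-Y_{2j-1,t}-v(X_{2j,t})+v(X_{2j-1,t})\big\}^2$$
over $v\in\mathcal V$, taking the solution of least norm. For $i>2m$ put $R_{it}=Y_{it}-\hat g(X_{it})$.

*A pilot series.* From the units $2m<i\le3m$ form $\lfloor m/B_0\rfloor$ disjoint groups of size $B_0=\lceil48n/(\gamma^2m)\rceil$. Let $c_t$ be the median of the group means of $R_{it}$.

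*A signed kernel.* Put $U_{0,t}=1$ and
$$U_{j,t}(x)=\binom{n'}{j}^{-1}\sum_{3m<i_1<\dots<i_j\le n}\ \prod_{a=1}^j(R_{i_at}-x).$$
With $\phi_\tau$ the $N(0,\tau)$ density, define
$$K_t(y)=\sum_{j=0}^m\frac{U_{j,t}(c_t)}{j!}\,\frac{\partial^j}{\partial x^j}\phi_\tau(y-x)\Big|_{x=c_t}.\tag{3}$$
This function integrates to one but can be negative.

*The transferred procedure.* Let $h$ be any procedure for model (2), that is, a measurable map from $\mathbb R^T$ to a separable Hilbert space. Its panel version is
$$\hat h=\int_{\mathbb R^T}h(y)\prod_{t=1}^TK_t(y_t)\,dy.\tag{4}$$
The same kernels serve for every $h$. The integral converges whenever $h$ has finite mean square in (2).

## 4 Asymptotic results

### 4.1 Comparison with the Gaussian model

The constants $\sigma>0$, $\kappa\ge\max(1,\sigma^2)$, $\beta$ and $d$ below are fixed.

ASSUMPTION A.

1. *The pairs $(X_{it},u_{it})$ are independent over $i$ and $t$, and their law does not depend on $i$.*
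2. *$E[u_{it}\mid X_{it}]=0$, $E[u_{it}^2\mid X_{it}]\le\kappa$ and $Eu_{it}^2\le\sigma^2$.*
3. *$1/\kappa\le f_t\le\kappa$ on $[0,1]^d$ for every $t$.*
4. *$g$ has Hölder norm of order $\beta$ at most $\kappa$, where $\beta>d/2$.*

Limits are taken as $T\to\infty$ with $n=n(T)$. Probability statements are uniform over $\theta\in\mathbb R^T$ and over the laws allowed by Assumption A. Let $\mathcal G$ be generated by the first-stage variables $\{X_{it},u_{it}:i\le3m,\ t\le T\}$.

**Theorem 1** *Suppose that Assumption A holds. There are constants $C_0,c>0$, depending only on $\delta$, with the following property. If $n\ge C_0\log T$, there are an event $\mathcal E\in\mathcal G$ with $P(\mathcal E)\to1$ and a $\mathcal G$-measurable variable $\Gamma=O_P(1)$ such that, on $\mathcal E$,*
$$E\big[\|\hat h-s\|^2\,\big|\,\mathcal G\big]\ \le\ \Gamma\; E\big\|h(\theta+\sqrt\tau\,\varepsilon)-s\big\|^2\tag{5}$$
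*for every $\theta\in\mathbb R^T$, every procedure $h$ and every target value $s$. Neither $\mathcal E$ nor $\Gamma$ depends on $\theta$, $h$ or $s$. Moreover:*

*(i) If $g$ is known and is used in place of $\hat g$, then $P(\mathcal E^c)\le e^{-cn}$ and one can take $\Gamma=1+e^{-cn}$.*

*(ii) If $g$ is unknown, $f_1=\dots=f_T$, and $h$ is invariant to a common shift of its arguments, then (5) holds with $\Gamma=1+e^{-cn}$.*

Because the inequality holds for each path, $s$ may be any function of the latent process or of its law. Examples are a statistic $S(\theta)$, an autoregressive coefficient, and the future value $\theta_{T+1}$. Randomized procedures are covered by conditioning on their randomization.

The Gaussian procedure does not need moments. For real-valued $h$, let $\tilde h$ be the smallest maximizer of
$$x\mapsto\int(1-|h(y)-x|)_+\prod_tK_t(y_t)\,dy .$$

**Corollary 1** *Under the conditions of Theorem 1, on $\mathcal E$,*
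$$E\big[|\tilde h-s|\wedge1\,\big|\,\mathcal G\big]\le4\Gamma\,E\big[|h(\theta+\sqrt\tau\varepsilon)-s|\wedge1\big].$$

Thus whatever can be estimated or tested consistently in (2) with variance $(1+\delta)\sigma^2/n$ can be estimated or tested consistently from the panel. By sufficiency, whatever cannot be with variance $\sigma^2/n$ cannot be from the panel.

For known $g$ we also get a comparison of minimax risks. Take any $\Theta\subset\mathbb R^T$ and any $S:\Theta\to[-1,1]$. Let $\mathcal R(\tau)$ be the minimax mean squared error for $S(\theta)$ in (2). Let $\mathcal R_{\rm panel}$ be the same quantity in (1), with the maximum also taken over the laws in Assumption A.

**Corollary 2** *If $g$ is known and $n\ge C_0\log T$, then*
$$\mathcal R\Big(\frac{\sigma^2}{n}\Big)\le\mathcal R_{\rm panel}\le(1+e^{-cn})\,\mathcal R\Big(\frac{(1+\delta)\sigma^2}{n}\Big)+4e^{-cn}.$$

### 4.2 The logarithmic cross-section is necessary

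With fewer units the comparison fails, even if the Gaussian variance is inflated by a large constant.

**Theorem 2** *Let $A\ge1$ and $n\le(\log T)/(2\pi^2A)$. There is a function $S:[0,2\sigma]^T\to[-1,1]$ with $\mathcal R(A\sigma^2/n)\le T^{-1/2}$ such that every panel estimator satisfies*
$$\sup P\big(|\hat S-S(\theta)|\ge1\big)\ge\tfrac12 .$$
*The supremum is over $\theta\in[0,2\sigma]^T$ and over laws in Assumption A with $g=0$ and $|u_{it}|\le2\sigma$.*

## 5 Time series analysis

Let $S=S_T$ be a statistic that one would compute if $\theta$ were observed, normalized to have a nondegenerate limit law. Call it *recoverable* if some panel estimator satisfies $\hat S-S(\theta)=o_P(1)$, uniformly in the above sense. The estimator then has the same limit law as $S(\theta)$, and the usual critical values apply.

We consider two classes. For the first, let $S:\mathbb C^T\to\mathbb C$ be measurable and real on $\mathbb R^T$. Call $S$ *$(r,L)$-regular at $\theta$* if it is holomorphic in a neighbourhood of
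$$D(\theta,r)=\{z\in\mathbb C^T:\max_t|z_t-\theta_t|\le r\}$$
and its gradient has Euclidean norm at most $L$ on $D(\theta,r)$. No additive structure is required.

The second class consists of the statistics
$$S(\theta)=T^{-1/2}\sum_{t=l+1}^T\psi_{t}(\theta_{t-l},\dots,\theta_t).\tag{6}$$
Here $l\ge0$ and $\nu>0$ are fixed, and the known functions $\psi_t$, which may depend on $T$, have Hölder norm of order $\nu$ at most one.

**Theorem 3** *Suppose that Assumption A holds.*

*(i) If $n/\log T\to\infty$, then every $S$ has an estimator with $\hat S-S(\theta)=O_P(n^{-1/2})$, uniformly over the paths at which $S$ is $(r,L)$-regular, for any fixed $r$ and $L$.*

*(ii) If $n/\log T\not\to\infty$, then for some $a>0$ the Cauchy score $T^{-1/2}\sum_t\theta_t/(a^2+\theta_t^2)$ is not recoverable. This statistic is regular at every path, with fixed $r$ and $L$.*

*(iii) All statistics of the form (6) are recoverable if and only if $n\log T/T^{1/\nu}\to\infty$.*

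Given Theorem 1, these are calculations in the Gaussian model. They use the imaginary noise device of Stefanski (1989) and deconvolution arguments of the kind in Butucea and Comte (2009). The logarithmic gain in (iii) parallels Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

One may also want a single estimated series that can be inserted into any regular statistic without correction. For this we strengthen the moment condition.

ASSUMPTION B. *For a fixed $\kappa'$, $E[\exp(u_{it}^2/\kappa')\mid X_{it}]\le2$.*

Let $k=n-2m$, and define complex weights $w_1,\dots,w_k$ and a series $\hat\theta$ by
$$\prod_{i=1}^k(1+w_iz)=\sum_{j=0}^k\frac{z^j}{j!},\qquad \hat\theta_t=\sum_{i=1}^kw_iR_{2m+i,t}.\tag{7}$$
The zeros of this polynomial were studied by Szegő (1924). Complex combinations of normal replicates appear in Stefanski, Novick and Devanarayan (2005).

**Theorem 4** *(i) Let $\tilde\theta$ be any estimator with values in $\mathbb R^T$, and let $g=0$ and the errors be $N(0,\sigma^2)$. Suppose that $S(\tilde\theta)-S(\theta)=o_P(1)$ uniformly over $\theta\in[-\sigma,\sigma]^T$ and over the regular statistics $T^{-1/2}\sum_tz_t^2$ and $a^\top z$, $\|a\|\le1$. Then $n/\sqrt T\to\infty$.*

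*(ii) Suppose that Assumptions A and B hold and $n/\log T\to\infty$. For fixed $r$ and $L$, the series (7) satisfies*
$$S(\hat\theta)-S(\theta)=O_P(n^{-1/2}),$$
*uniformly over all pairs $(S,\theta)$ such that $S$ is $(r,L)$-regular at $\theta$.*

For these statistics, the familiar square-root condition is therefore a cost of requiring the estimated series to be real.

## 6 Examples

*Unit root testing.* Let $\theta$ be a random walk started at zero, with i.i.d. centred increments of finite positive variance. Consider the Dickey–Fuller statistic
$$S(z)=T\sum_{t\ge2}z_{t-1}\Delta z_t\Big/\sum_{t\ge2}z_{t-1}^2,$$
set to zero if the denominator vanishes.

*ARIMA estimation.* Let $\Delta^D\theta$ be a stationary ARMA process with i.i.d. centred innovations of finite variance. Suppose that its coefficient vector $\varphi_0$ is interior to a compact set of causal and invertible models. Let $\mathcal L(z,\varphi)=T^{-1}\sum_te_t(z,\varphi)^2$ be the conditional least squares criterion, and for real $z$ let $\hat\varphi(z)$ minimize it.

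Assume the usual identification conditions. That is, $\mathcal L(\theta,\cdot)$ converges uniformly in probability to a continuous function with unique minimizer $\varphi_0$, and its Hessian at $\hat\varphi(\theta)$ has a nonsingular probability limit. For nonreal $z$, let $\hat\varphi(z)$ be the zero of $\partial_\varphi\mathcal L(z,\cdot)$ nearest to $\hat\varphi(\operatorname{Re}z)$, or $\hat\varphi(\operatorname{Re}z)$ itself if there is no unique nearest zero. Let $S$ be a coordinate of $\sqrt T\hat\varphi$.

**Proposition 1** *In both examples, for every $\epsilon>0$ there are $r$ and $L$ such that $S$ is $(r,L)$-regular at $\theta$ with probability at least $1-\epsilon$ for all large $T$.*

Under Assumption A, the standard limit theory for both statistics is therefore available whenever $n/\log T\to\infty$.

*Dating a shock.* Suppose that $\theta$ equals $\mu>0$ at one unknown date and zero elsewhere. In (2), the rule $h(y)=\arg\max_ty_t$ finds the date with probability tending to one if $\mu^2\ge(2+\epsilon)\tau\log T$. Apply Corollary 1 with small $\delta$, and round $\tilde h$ to an integer. If $n/\log T\to\infty$, this finds the date from the panel whenever $\mu^2\ge(2+\epsilon)\sigma^2(\log T)/n$. The Gaussian constant is retained although $g$ is unknown and the errors may have only two moments.

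## 7 Conclusions

Under Assumption A, a cross-section of logarithmic size reduces questions of consistency and rates for the latent series to the same questions in Gaussian white noise.

The comparison uses independence of the errors over time and a known variance bound. When $g$ is unknown and the covariate distribution changes, we show that $\Gamma$ is bounded in probability, not that it tends to one. The constant $C_0$ from our proof is large, and we make no finite-sample performance claim. The integral (4) reduces to low-dimensional integrals when $h$ is a sum of terms with few lags, but it may be expensive in general. The series (7) needs only a weighted sum in each period.

## A Appendix

Below, $C$ and $c$ are positive constants that do not depend on $n$, $T$ or $\theta$. Put
$$b_t=\int(g-\hat g)f_t,\qquad b=(b_1,\dots,b_T).$$

### A.1 Lemmas

**Lemma 1** *Under Assumption A, if $n,T\to\infty$, then $\|\hat g-g\|_{L^2}=o_P(1)$ and $n\|b\|^2=O_P(1)$. If Assumption B also holds, then $\|\hat g-g\|_\infty=o_P(1)$.*

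**Proof of Lemma 1.** Let the vector $p(x)$ list an orthonormal basis of $\mathcal V$. Rescaling on each cube gives $\|p(x)\|^2\le CM^d$. Taylor expansion on each cube, followed by subtraction of the integral, gives a vector $a$ with $\|g-a^\top p\|_\infty\le CN^{-1/2}$.

Put $D_{jt}=p(X_{2j,t})-p(X_{2j-1,t})$ and $\hat G=(mT)^{-1}\sum_{j,t} D_{jt}D_{jt}^\top$. For any vector $v$,
$$E(v^\top D_{jt})^2=2\operatorname{Var}\big(v^\top p(X_{1t})\big)\ge\frac2\kappa\min_{x\in\mathbb R}\int(v^\top p-x)^2=\frac2\kappa\|v\|^2 .$$

We use the matrix Chernoff bound of Tropp (2012, Theorem 1.1). Consider a sum of independent positive semidefinite matrices of dimension $J$, each of norm at most $R$, and let $\lambda$ be the least eigenvalue of its expectation. The least eigenvalue of the sum is below $\lambda/2$ with probability at most $Je^{-\lambda/(8R)}$. Hence $\hat G\succeq I/\kappa$ except with probability at most $CM^d\exp(-cN/M^d)$. This tends to zero because $\beta>d/2$.

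Condition on covariates for which $\hat G\succeq I/\kappa$. The differences eliminate $\theta$, so
$$\hat g=(a+\zeta+\xi)^\top p,$$
where $\zeta$ and $\xi$ are the regression coefficients of the differenced approximation errors and of the differenced $u_{it}$. Least squares is a projection, so $\|\zeta\|\le CN^{-1/2}$. The vector $\xi$ has mean zero and covariance at most $2\kappa(mT)^{-1}\hat G^{-1}\preceq CN^{-1}I$.

It follows that $E\|\hat g-g\|_{L^2}^2\le CM^d/N\to0$. Bessel's inequality gives $\|\int pf_t\|\le\kappa$, so $Eb_t^2\le C/N$ and $E\|b\|^2\le C/n$.

Under Assumption B, $\xi^\top p(x)$ is sub-Gaussian with variance proxy $CM^d/N$ for each $x$. On each cube, the supremum of a polynomial of bounded degree is at most a constant times its largest absolute value on a grid of bounded size. A union bound gives $\|\xi^\top p\|_\infty^2=O_P(M^d\log N/N)$. Also $\|\zeta^\top p\|_\infty^2\le CM^d/N$. ∎

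**Lemma 2** *Let $\Lambda_1,\dots,\Lambda_T$ be independent random bounded linear functionals on separable Hilbert spaces $H_1,\dots,H_T$, with $E|\Lambda_tf|^2\le\lambda_t\|f\|^2$ for all $f\in H_t$. For any separable Hilbert space $H$ and any $F\in H_1\otimes\dots\otimes H_T\otimes H$,*
$$E\|(\Lambda_1\otimes\dots\otimes\Lambda_T\otimes I)F\|^2\le\|F\|^2\prod_t\lambda_t .$$

**Proof of Lemma 2.** Write $F=\sum_jf_j\otimes e_j$, where $(e_j)$ is an orthonormal basis of the product of the factors other than $H_1$. Then
$$E\|(\Lambda_1\otimes I)F\|^2=\sum_jE|\Lambda_1f_j|^2\le\lambda_1\|F\|^2.$$
Condition on $\Lambda_1$ and repeat. ∎

The next lemma is the main step.

**Lemma 3** *Let $K$ be the kernel (3), formed from a fixed pilot value $x_0$ and $n'$ i.i.d. variables with mean $\mu$ and variance $v$. Suppose that*
$$v\le(1-3\gamma)(n'-m)\tau,\qquad(x_0-\mu)^2\le\gamma^2m\tau/6 .\tag{8}$$
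*Then for every $\vartheta\in\mathbb R$ and every $f\in L^2(N(\vartheta,\tau))$,*
$$E\Big(\int fK\Big)^2\le\exp\Big\{\frac{2(\mu-\vartheta)^2}{\gamma\tau}+2e^{-\gamma m/4}\Big\}\int f(y)^2\phi_\tau(y-\vartheta)\,dy .$$

**Proof of Lemma 3.** By translation and scaling, take $\vartheta=0$ and $\tau=1$. The ratio $K/\phi_1$ is a polynomial times the exponential of a linear function. It lies in $L^2(N(0,1))$, so $f\mapsto\int fK$ is a bounded functional.

*Step 1: a family of norms.* Let $W$ be circular complex normal with $E|W|^2=1$. Its powers are orthogonal and $E|W|^{2j}=j!$. For entire $G$, real $x$ and $q>0$, put
$$\|G\|_{x,q}^2=\sum_{j\ge0}\frac{q^j}{j!}|G^{(j)}(x)|^2=E|G(x+\sqrt qW)|^2 .$$
For $q<q'$ and real $x,x'$ we claim that
$$\|G\|_{x,q}^2\le\exp\Big\{\frac{(x-x')^2}{q'-q}\Big\}\|G\|_{x',q'}^2 .\tag{9}$$
Let $W'$ be an independent copy of $W$. Apply the Cauchy–Schwarz inequality to the Taylor series of $G$ at $x'+\sqrt q\,w$ to get
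$$|G(x+\sqrt q\,w)|^2\le e^{(x-x')^2/(q'-q)}\,E\big|G(x'+\sqrt q\,w+\sqrt{q'-q}\,W')\big|^2 .$$
Integrating $w$ against the law of $W$ proves (9).

Now let $F(z)=\int f(y)\phi_1(y-z)\,dy$. In terms of Hermite polynomials, $\phi_1(y-z)=\phi_1(y)\sum_jz^j\mathrm{He}_j(y)/j!$. Hence $F$ is entire, $F^{(j)}(0)=\int f\,\mathrm{He}_j\,\phi_1$, and Parseval's identity gives
$$\|F\|_{0,1}=\|f\|,\tag{10}$$
where $\|f\|$ is the norm in $L^2(N(0,1))$.

*Step 2: removing the pilot.* Let $P$ be the Taylor polynomial of $F$ at $x_0$ of degree $m$. By (3), $\int fK$ is the value at $x=x_0$ of
$$\sum_{j=0}^m\frac{P^{(j)}(x)\,U_j(x)}{j!}.$$
Since $U_j'=-jU_{j-1}$ and $P^{(m+1)}=0$, the derivative of this sum telescopes to zero. We may therefore evaluate it at $x=\mu$.

The variables $U_j(\mu)$ are orthogonal. With $q=1-3\gamma$, condition (8) gives, for $j\le m$,
$$EU_j(\mu)^2=\binom{n'}j^{-1}v^j\le j!\Big(\frac{v}{n'-m}\Big)^j\le j!\,q^j.$$
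Consequently
$$E\Big(\int fK\Big)^2\le\|P\|_{\mu,q}^2\le\big(\|F\|_{\mu,q}+\|F-P\|_{\mu,q}\big)^2 .\tag{11}$$

*Step 3: bounding the two terms.* By (9) and (10), $\|F\|_{\mu,q}\le e^{\mu^2/(6\gamma)}\|f\|$.

The Taylor series of $F-P$ at $x_0$ consists of the terms of $F$ of degree above $m$. Also $(q+\gamma)/(q+2\gamma)\le e^{-\gamma}$. Using these facts between two applications of (9) gives
$$\begin{aligned}\|F-P\|_{\mu,q}^2&\le e^{(\mu-x_0)^2/\gamma}\,\|F-P\|_{x_0,q+\gamma}^2\\&\le e^{(\mu-x_0)^2/\gamma-\gamma m}\,\|F\|_{x_0,q+2\gamma}^2\\&\le e^{\{(\mu-x_0)^2+x_0^2\}/\gamma-\gamma m}\,\|f\|^2 .\end{aligned}$$
Since $x_0^2\le2(\mu-x_0)^2+2\mu^2$, condition (8) bounds the last exponent by $2\mu^2/\gamma-\gamma m/2$. Thus (11) is at most $e^{2\mu^2/\gamma}(1+e^{-\gamma m/4})^2\|f\|^2$. ∎

**Lemma 4** *Let $V_1,\dots,V_T$ be independent complex variables. Suppose that $EV_t^j=0$ for $1\le j\le n/2$, and $(E|V_t|^j)^{1/j}\le C_1\sqrt{j/n}$ for all $j\ge1$. If $n/\log T\to\infty$ and $S$ is $(r,L)$-regular at $\theta$, then for all large $T$*
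$$E\big[|S(\theta+V)-S(\theta)|\wedge1\big]\le Cn^{-1/2},$$
*where $C$ depends only on $C_1$, $r$ and $L$.*

**Proof of Lemma 4.** Rescale so that $r=1$. Put $v=2C_1^2/n$, so that $E|V_t|^2\le v\le1/4$ for large $n$. For a small constant $\epsilon\le1/2$, the integer $j_0=\lfloor\epsilon n\rfloor$ satisfies $E(2|V_t|)^{j_0}\le\eta$, where $\eta=e^{-j_0}$. Let $I_t=1\{|V_t|\le1/2\}$. Then $P(I_t=0)\le\eta$, and
$$|E[V_t^jI_t]|\le2^{-j}\eta\qquad(j\ge1).$$
For $j>j_0$ this is immediate. For $j\le j_0$ it follows from $E[V_t^jI_t]=-E[V_t^j(1-I_t)]$.

Let $f(z)=\sum_ja_jz^j$, with $\bar a^2=\sum_{j\ge1}|a_j|^2<\infty$. The Cauchy–Schwarz inequality gives
$$E[|f(V_t)-a_0|^2I_t]\le2v\bar a^2,\qquad |E[(f(V_t)-a_0)I_t]|\le\eta \bar a.$$
Therefore
$$E[|f(V_t)|^2I_t]\le|a_0|^2+2\eta|a_0|\bar a+2v\bar a^2\le\Big(1+\frac{\eta^2}{2v}\Big)\big(|a_0|^2+4v\bar a^2\big).$$

Write $S(\theta+z)-S(\theta)=\sum_{\alpha\ne0}a_\alpha z^\alpha$. Integrating the squared gradient over the unit torus gives $\sum_\alpha|a_\alpha|^2\le L^2$. Apply Lemma 2 with the squared norm $|a_0|^2+4v\bar a^2$ in each coordinate. In the product norm every $\alpha\ne0$ has weight at most $4v$, so
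$$E\Big[|S(\theta+V)-S(\theta)|^2\prod_tI_t\Big]\le4vL^2\exp\{T\eta^2/(2v)\}.$$
Finally, $T\eta^2/v\to0$ and $P(\prod_tI_t=0)\le T\eta=o(n^{-1/2})$. ∎

### A.2 Proof of Theorem 1 and its corollaries

Given the first $2m$ units, the residuals $R_{it}$ are independent, and identically distributed over $i$. They have mean $\theta_t+b_t$ and variance
$$v_t\le\sigma^2+\kappa\|\hat g-g\|_{L^2}^2 .$$
Let $\mathcal E_1$ be the event that this bound is at most $(1+\delta/8)\sigma^2$. By Lemma 1, $P(\mathcal E_1)\to1$. On $\mathcal E_1$ the first condition in (8) holds for all $t$, because
$$(1-3\gamma)(n'-m)\tau\ge(1-\delta/4)(1-\delta/8)(1+\delta)\sigma^2\ge(1+\delta/4)\sigma^2 .$$

On $\mathcal E_1$, Chebyshev's inequality shows that the squared distance from a group mean to $\theta_t+b_t$ exceeds $\gamma^2m\tau/6$ with conditional probability at most $12n/(B_0\gamma^2m)\le1/4$. By Hoeffding's inequality, the same happens to the median $c_t$ with conditional probability at most $\exp(-\lfloor m/B_0\rfloor/8)$. For large $n$ this is at most $e^{-c_1n}$, where $c_1>0$ depends only on $\delta$.

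Define
$$\mathcal E=\mathcal E_1\cap\Big\{\max_t(c_t-\theta_t-b_t)^2\le\frac{\gamma^2m\tau}{6}\Big\},\qquad \Gamma=\exp\Big\{\frac{2\|b\|^2}{\gamma\tau}+2Te^{-\gamma m/4}\Big\}.$$
Neither depends on $\theta$, since $\hat g$ and $c_t-\theta_t$ do not. We have $P(\mathcal E^c)\le P(\mathcal E_1^c)+Te^{-c_1n}$. Choose $C_0$ large and $c$ small, so that $Te^{-c_1n}\le e^{-cn}$ and $\exp(2Te^{-\gamma m/4})\le1+e^{-cn}$. Then $P(\mathcal E)\to1$, and $\Gamma=O_P(1)$ by Lemma 1.

Given $\mathcal G$, the functionals $\Lambda_tf=\int fK_t$ on $L^2(N(\theta_t,\tau))$ are independent. On $\mathcal E$, Lemma 3 applies to each of them with $\mu=\theta_t+b_t$ and $\vartheta=\theta_t$. Since $\int K_t=1$,
$$\hat h-s=(\Lambda_1\otimes\dots\otimes\Lambda_T\otimes I)(h-s).$$
Lemma 2 now gives (5).

In case (i), $\mathcal E_1$ is certain and $b=0$. In case (ii) the $b_t$ are all equal, and we apply Lemma 3 with $\vartheta=\mu=\theta_t+b_t$. By shift invariance, the Gaussian risk at $\theta+b$ equals that at $\theta$. This proves the theorem.

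For Corollary 1, define $\Phi(x)=1_{[x,x+1]}\in L^2(\mathbb R)$. Then
$$\langle\Phi(x),\Phi(x')\rangle=(1-|x-x'|)_+,\qquad\|\Phi(x)-\Phi(x')\|^2=2(|x-x'|\wedge1).$$
Let $\hat\Phi$ be the panel version (4) of $\Phi\circ h$. The function maximized by $\tilde h$ is $\langle\hat\Phi,\Phi(x)\rangle$. It is continuous, vanishes at infinity and integrates to one, so it has a smallest maximizer. This maximizer minimizes $\|\hat\Phi-\Phi(x)\|$. Hence $\|\Phi(\tilde h)-\Phi(s)\|\le2\|\hat\Phi-\Phi(s)\|$, and (5) gives the claim.

In Corollary 2, the lower bound follows from sufficiency under normal errors. For the upper bound, apply case (i) to a nearly minimax $h$ and clip $\hat h$ to $[-1,1]$. ∎

### A.3 Proof of Theorem 2

Let $\Omega=\pi(n+1)/(2\sigma)$ and $S(\theta)=T^{-1}\sum_t\cos(\Omega\theta_t)$. In (2) with $\tau=A\sigma^2/n$, the estimator $e^{\tau\Omega^2/2}S(y)$ is unbiased. Its variance is at most
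$$e^{\tau\Omega^2}/T\le e^{A\pi^2n}/T\le T^{-1/2}.$$

In the panel, let the covariates be uniform and independent of the responses. Let $Y_{it}$ take the values $0$ and $2\sigma$, with mean $\theta_t$. For each fixed $\theta$ this law satisfies Assumption A.

Consider two priors under which the $\theta_t$ are i.i.d. Each gives mass $2^{-n}\binom{n+1}j$ to the point $2\sigma j/(n+1)$, the first for even $j$ and the second for odd $j$, $0\le j\le n+1$. They agree on polynomials of degree at most $n$, because a difference of order $n+1$ annihilates such polynomials. The likelihood of period $t$ is such a polynomial in $\theta_t$. So the data have the same law under both priors, while $S=1$ under the first and $S=-1$ under the second. ∎

### A.4 Proof of Theorem 3

*Part (i).* In (2), draw an independent $\varepsilon'\sim N(0,I_T)$ and put $h(y)=\operatorname{Re}S(y+\mathrm i\sqrt\tau\varepsilon')$. The variables $V_t=\sqrt\tau(\varepsilon_t+\mathrm i\varepsilon_t')$ are circular normal, so they satisfy the conditions of Lemma 4. Hence $E[|h-S(\theta)|\wedge1]\le Cn^{-1/2}$. Corollary 1 and the conditional Markov inequality give the claim.

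*Sufficiency in (iii).* Choose $\Omega$ such that $T^{1/\nu}=o(\Omega^2)$ and $\Omega^2=o(n\log T)$. Let $\chi$ be a smooth, real, even function on $\mathbb R^{l+1}$, supported in the unit ball and equal to one near zero. Let $k_\Omega$ and $\tilde k_\Omega$ have Fourier transforms $\chi(\omega/\Omega)$ and $\chi(\omega/\Omega)e^{\tau\|\omega\|^2/2}$.

The kernel $k_\Omega$ integrates to one and its other moments vanish, so $\|\psi_t*k_\Omega-\psi_t\|_\infty\le C\Omega^{-\nu}$. Rescaling by $\Omega$ and integrating by parts a fixed number of times gives $\|\tilde k_\Omega\|_{L^1}\le Ce^{\tau\Omega^2}$. Put
$$h(y)=T^{-1/2}\sum_{t>l}(\psi_t*\tilde k_\Omega)(y_{t-l},\dots,y_t).$$

The summand at $t$ has mean $(\psi_t*k_\Omega)(\theta_{t-l},\dots,\theta_t)$. It is Hölder continuous of order $\nu\wedge1$ with constant $Ce^{\tau\Omega^2}$. Summands more than $l$ periods apart are independent. Thus
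$$E\{h(y)-S(\theta)\}^2\le C\big(T\Omega^{-2\nu}+e^{2\tau\Omega^2}\tau^{\nu\wedge1}\big).$$
This tends to zero, since $e^{2\tau\Omega^2}=T^{o(1)}$ and $\tau\le CT^{-1/\nu}\log T$. Now apply Theorem 1.

*Part (ii) and necessity in (iii).* Let $g=0$, let the covariates be uniform, and let the errors be $N(0,\sigma^2)$. The period means $\bar Y_t$ are sufficient. Put $\Omega^2=2(1+n/\sigma^2)\log T$, and draw the $\theta_t$ independently from one of the densities
$$\pi_\pm(x)=\phi_1(x)(1\pm\sin\Omega x).$$

Under the prior $\phi_1$, the posterior law of $\theta_t$ is normal with variance $(1+n/\sigma^2)^{-1}$. Hence $|E[\sin\Omega\theta_t\mid\bar Y_t]|\le1/T$. The marginal density of $\bar Y_t$ under $\pi_\pm$, divided by that under $\phi_1$, therefore lies within $1/T$ of one. The chi-squared divergence of either joint law from the joint law under $\phi_1$ is at most $(1+T^{-2})^T-1\to0$. So no test separates the two priors consistently.

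For $S=T^{-1/2}\sum_t\psi(\theta_t)$, the two prior means differ by $2d_T$, where
$$d_T=\sqrt T\int\psi(x)\phi_1(x)\sin(\Omega x)\,dx .$$
The prior variances are at most $\|\psi\|_\infty^2$. Suppose that along a subsequence $d_T$ is bounded away from zero and $\|\psi\|_\infty/d_T\to0$. Then a uniformly consistent estimator of $S$ would separate the priors, so $S$ is not recoverable.

For (iii), take $\psi(x)=c\,\Omega^{-\nu}\sin\Omega x$, with $c$ small enough to meet the Hölder bound. Then $d_T\asymp\sqrt T(n\log T)^{-\nu/2}$. This is bounded away from zero on any subsequence with $n\log T=O(T^{1/\nu})$. Omitting the first $l$ terms does not affect the argument.

For (ii), take
$$\psi(x)=\frac{x}{a^2+x^2}=\int_0^\infty e^{-a\omega}\sin(\omega x)\,d\omega .$$
Its derivative is bounded on $|\operatorname{Im}x|\le a/2$, so $S$ is regular at every path. For large $\Omega$,
$$d_T=\frac{\sqrt T}2\int_0^\infty e^{-a\omega}\big\{e^{-(\Omega-\omega)^2/2}-e^{-(\Omega+\omega)^2/2}\big\}\,d\omega\ge\frac{\sqrt T}4e^{-a\Omega},$$
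as one sees by restricting the integral to $[\Omega-1,\Omega]$. On a subsequence with $n=O(\log T)$ we have $\Omega\le C_2\log T$. The choice $a=1/(4C_2)$ gives $d_T\ge T^{1/4}/4$. ∎

### A.5 Proof of Theorem 4

*Part (i).* We have
$$\frac{\|\tilde\theta-\theta\|^2}{\sqrt T}=\frac{\|\tilde\theta\|^2-\|\theta\|^2}{\sqrt T}-\frac{2\theta^\top(\tilde\theta-\theta)}{\sqrt T}.$$
Since $\|\theta\|\le\sigma\sqrt T$, the hypothesis makes this $o_P(1)$ uniformly in $\theta$.

Draw the $\theta_t$ independently and uniformly from $\{\pm\sigma/\sqrt n\}$. With probability tending to one, at least $T/3$ periods have $|\bar Y_t|\le\sigma/\sqrt n$. In each such period both signs have posterior probability at least $1/(1+e^2)$. At least one of the two values of $\theta_t$ is at distance $\sigma/\sqrt n$ or more from $\tilde\theta_t$. The signs are independent given the data, so $\|\tilde\theta-\theta\|^2\ge cT/n$ with probability tending to one. This forces $\sqrt T/n\to0$.

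*Part (ii).* Taking logarithms in (7) near $z=0$ gives
$$\sum_iw_i=1,\qquad\sum_iw_i^j=0\quad(2\le j\le k).\tag{12}$$
For $|z|\le k/8$,
$$\Big|e^z-\sum_{j\le k}\frac{z^j}{j!}\Big|\le(e/8)^{k+1}e^{k/8}<e^{-k/8}\le|e^z| .$$
So the zeros $-1/w_i$ lie outside this disc, and $|w_i|\le8/k$.

Condition on the first $2m$ units, and suppose that $\|\hat g-g\|_\infty\le\min(1,r/2)$. By Lemma 1 this has probability tending to one. Then $\hat\theta=\theta+b+V$, where
$$V_t=\sum_iw_i(R_{2m+i,t}-\theta_t-b_t).$$
The $V_t$ are independent. The centred residuals are uniformly sub-Gaussian, so $(E|V_t|^j)^{1/j}\le C_1\sqrt{j/n}$. If $\varkappa_{j,t}$ denotes their $j$th cumulant, then (12) gives
$$\log Ee^{zV_t}=\sum_{j\ge2}\frac{\varkappa_{j,t}z^j}{j!}\sum_iw_i^j=O(z^{k+1})\qquad(z\to0).$$
Hence $EV_t^j=0$ for $1\le j\le k$, and $k\ge n/2$.

The statistic $S$ is $(r/2,L)$-regular at $\theta+b$, so Lemma 4 gives $S(\hat\theta)-S(\theta+b)=O_P(n^{-1/2})$. Finally, $|S(\theta+b)-S(\theta)|\le L\|b\|=O_P(n^{-1/2})$ by Lemma 1. ∎

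### A.6 Proof of Proposition 1

The Dickey–Fuller statistic is the ratio of
$$\frac{z_T^2-z_1^2-\sum(\Delta z_t)^2}{2T}\qquad\text{to}\qquad\frac1{T^2}\sum z_{t-1}^2.$$
By the invariance principle and the law of large numbers, there is a constant $C$ such that, with probability at least $1-\epsilon$ for large $T$,
$$\theta_T^2+\sum(\Delta\theta_t)^2\le CT,\qquad 1/C\le T^{-2}\sum\theta_{t-1}^2\le C .$$
On $D(\theta,1)$ the numerator is then bounded, and the denominator differs from its value at $\theta$ by $O(T^{-1/2})$. Both have gradients of norm $O(T^{-1/2})$. This proves regularity.

In the ARIMA case the residual vector is $\Pi(\varphi)\Delta^Dz$, where $\Pi(\varphi)$ is a triangular Toeplitz matrix. By invertibility, its coefficients are holomorphic and decay geometrically, uniformly on a complex neighbourhood of the parameter set. Its operator norm is therefore bounded there. With probability tending to one, $\|\Delta^D\theta\|\le C\sqrt T$. For $z\in D(\theta,1)$ it follows that $|\mathcal L|\le C$ and $\|\partial_z\mathcal L\|\le CT^{-1/2}$.

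By Cauchy's estimates, the same bounds hold for $Q=\partial_\varphi\mathcal L$ and its $\varphi$-derivatives on a smaller neighbourhood. So $\mathcal L$, $Q$ and $\partial_\varphi Q$ are Lipschitz in $\varphi$ and in the maximum norm of $z$, with constants free of $T$.

Let $H$ be the Hessian at $(\theta,\hat\varphi(\theta))$. Its inverse is bounded with probability tending to one. Choose a small constant $\rho$ and then a smaller constant $r$. For all $z\in D(\theta,r)$, the map
$$\varphi\mapsto\varphi-H^{-1}Q(z,\varphi)$$
is a contraction with constant $1/2$ of the complex ball of radius $\rho$ around $\hat\varphi(\theta)$. Its fixed point lies within $\rho/4$ of the centre and is the only zero of $Q(z,\cdot)$ in the ball. It is holomorphic in $z$, and implicit differentiation bounds its gradient by $CT^{-1/2}$.

The limit criterion has a unique minimizer and $\mathcal L$ is Lipschitz in $z$. After reducing $r$, the estimate $\hat\varphi(\operatorname{Re}z)$ therefore also lies within $\rho/4$ of the centre for all $z\in D(\theta,r)$, with probability tending to one. The fixed point is then the nearest zero, so it equals $\hat\varphi(z)$. ∎
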